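# THE FLUID LOWER BOUND FOR MARKOVIAN QUEUEING NETWORKS – A DIMENSION-FREE CONVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study scheduling and the routing of arrivals in multiclass queueing networks with Poisson input, exponential service times, preemptive service and linear holding cost. The value $V^F$ of the fluid problem is known to be a lower bound for the optimal cost $V$. We prove upper bounds whose constants do not depend on the number of stations, the number of classes or the routes. Let $V^0$ be the cost of serving all jobs without any waiting. If the load is $\rho<1$, then for all $0<\varepsilon\le1$ and all initial states
$$V^F\le V\le(1+\varepsilon)V^F+\exp\Big(\frac{1250}{\varepsilon(1-\rho)}\Big)V^0 .$$
This holds for finite horizon, discounted and total cost. An example shows that the exponential dependence on $1/\varepsilon$ is necessary. Hence, over all networks with load bounded away from one, the worst relative error of the fluid bound has exact order $1/\log(V^F/V^0)$ as this ratio grows. For a finite horizon we also give an additive error bound which needs no traffic condition.

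**Keywords**

Multiclass queueing network, fluid problem, non-asymptotic error bound, processor sharing, product form

## 1 Introduction

The optimal cost $V$ of a controlled queueing network can rarely be computed, and it is common to replace the network by its *fluid model*. Bäuerle (2002, Theorem 4) proved that this never overestimates the cost:
$$V^F(x)\le V(x).$$
The inequality involves no limit and no constant. It holds in every network and in every state.

The known results in the opposite direction first fix the network and then let the initial state grow. Bäuerle (2000) and Maglaras (2000) construct policies which attain the fluid value in this limit; see also Meyn (2005) and Nazarathy/Weiss (2009). Finer results with logarithmic safety stocks or logarithmic error terms are available for particular networks and in heavy traffic (cf. Gajrat et al. (2003), Meyn (2003, 2005)). For deterministic job shops with a fixed set of job types and multiplicity $N$, Bertsimas et al. (2003) obtain an error $O(N)$ on a cost of order $N^2$. In all these results the constants depend on the network. They do not say whether the fluid bound is accurate in a large network with long routes and few jobs per class. Guarantees for all instances have been studied for deterministic shops, where Queyranne/Sviridenko (2002) come within a polylogarithmic factor of a linear relaxation.

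Here we prove a converse to Bäuerle's inequality which is uniform over networks. The fluid model ignores that a job spends time in service even if it never waits. Let $V^0(x)$ be the cost of this time, an explicit affine function of $x$. We consider Markovian networks with preemptive scheduling and routing of arrivals, and obtain the following results.

(i) If the load is $\rho<1$, then $V\le(1+\varepsilon)V^F+\exp\big(1250/(\varepsilon(1-\rho))\big)V^0$ for $0<\varepsilon\le1$, for finite horizon, discounted and total cost (Theorem 7).

(ii) The factor in front of $V^0$ has to grow exponentially in $1/\varepsilon$, even without arrivals and with deterministic routes (Theorem 9).

(iii) Among all instances with $\rho\le\rho_0<1$ and $V^F\ge rV^0$, the largest relative error of the fluid bound has exact order $1/\log r$ as $r\to\infty$ (Corollary 10).

(iv) For a finite horizon $T$ and arbitrary load, $V-V^F\le5c_{\max}NT^{2/3}d^{1/3}$. Here $c_{\max}$ is the largest cost rate, $N$ bounds the mean number of jobs, and $d$ bounds the mean total service time of a job (Theorem 6).

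For a fixed network under fluid scaling, $V^F$ grows quadratically and $V^0$ linearly, so (i) contains the asymptotic tightness of the fluid bound. Our aim is uniformity, and we do not seek the best rate for a single network. The numerical constant in (i) is not optimized. We do not know whether the dependence on $\rho$ in (i) or the exponent $1/3$ in (iv) is best possible. Our model contains both of Bäuerle's examples, but not every process with linear drift which her abstract formulation allows.

The proofs borrow several ideas. The product form of processor sharing networks goes back to Baskett et al. (1975) and Kelly (1979). Shah et al. (2014) and Shah/Xie (2017) let a real network imitate a simulated product form network in order to bound steady state delays. Random release times are used by Leighton et al. (1994), and geometric time intervals by Hall et al. (1997). Choosing the cheapest of several shifted grids is the device of Hochbaum/Maass (1985). The difficulty in our setting is that product form is a stationary property, whereas the fluid solution is transient and has to be followed with a loss of only $\varepsilon$.

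Sections 2 and 3 describe the two control problems. Section 4 introduces the simulated networks. The upper bounds are proved in sections 5 and 6, and section 7 contains the example.

## 2 The stochastic network problem

There are $J$ single-server stations and $K$ classes, and $C(j)$ is the set of classes served at station $j$. Class $k$ has service rate $\mu_k>0$. The routing matrix $P=(p_{kl})$ is substochastic with $P^n\to0$. Vectors are rows, and $A:=\mathrm{diag}(\mu_k)(I-P)$. The entry $(A^{-1})_{kl}\ge0$ is the mean service which a job now in class $k$ will need in class $l$.

An *action* is a pair $(a,u)\in\mathcal A\times U$. Here $\mathcal A\subset\mathbb R_+^K$ is a non-empty compact convex set of arrival vectors, and
$$U=\Big\{u\ge0\ \Big|\ \sum_{k\in C(j)}u_k\le1,\ j=1,\dots,J\Big\}.$$
In state $x\in\mathbb N_0^K$ we require $u_k=0$ whenever $x_k=0$. The state process $X(t)$ jumps

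- by $e_k$ with intensity $a_k$,
- by $e_l-e_k$ with intensity $\mu_ku_kp_{kl}$,
- by $-e_k$ with intensity $\mu_ku_k(1-\sum_lp_{kl})$.

Its drift is $a-uA$.

A *policy* is any non-anticipating, possibly randomized choice of actions. We will specify policies by giving each job a service speed, with total speed at most one at each station. Since service times are exponential, this defines a policy in which $u_k$ is the total speed of the jobs in class $k$.

The cost rate is $c(x)=\sum_kc_kx_k$ with $c_k\ge0$. For a non-increasing weight $w:[0,\infty)\to[0,1]$ let
$$V(x)=\inf E_x\Big[\int_0^\infty w(t)\,c(X(t))\,dt\Big],$$
where the infimum is over all policies. The weights $1_{[0,T]}$, $e^{-\beta t}$ and $1$ give finite horizon, discounted and total cost. In the discounted case a stationary decision rule attains the infimum (cf. Bäuerle (2002), section 2). For a finite horizon, note that we admit time-dependent policies.

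The *load* and the *contention-free cost* are
$$\rho=\min_{a\in\mathcal A}\max_j\sum_{k\in C(j)}(aA^{-1})_k,\qquad V^0(x)=c(xA^{-1})+\max_{a\in\mathcal A}c(aA^{-1})\int_0^\infty w(t)\,dt,$$
with $0\cdot\infty=0$. Thus $V^0$ charges each job for its own service times only, with the most expensive arrival vector if there is a choice. If $\rho\le1$, let $a^0$ attain the minimum in $\rho$ and put $u^0=a^0A^{-1}$. The action $(a^0,u^0)$ has drift zero and uses at most a fraction $\rho$ of each server.

**A. Scheduling problems**

These correspond to $\mathcal A=\{\alpha\}$. Then $\rho<1$ is the usual traffic condition.

**B. Routing problems**

Here $J=K$, $P=0$ and $\mathcal A=\{a\ge0\mid\sum_ka_k=\alpha\}$. Then $\rho=\alpha/\sum_k\mu_k$.

## 3 The fluid problem

A *fluid solution* consists of a measurable control $(a(t),u(t))\in\mathcal A\times U$ and a trajectory
$$x(t)=x+\int_0^t\big(a(s)-u(s)A\big)\,ds\ \ge0 .$$
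$V^F(x)$ is the infimum of $\int_0^\infty w(t)c(x(t))\,dt$ over all fluid solutions.

**Theorem 1** (Bäuerle (2002), Theorem 4 and its proof):

Under every policy, the expected state and the expected action form a fluid solution. In particular $V^F(x)\le V(x)$.

Her argument takes expectations in the martingale decomposition of $X$. It applies to all our policies and weights.

**Lemma 2:**

Let $x(\cdot)$ be a fluid solution.

a) For $T<\infty$ there is a fluid solution with the same initial state whose cost rate on $[0,T]$ is the greatest convex minorant of $c(x(\cdot))$ on $[0,T]$.

b) If $\rho\le1$, there is a fluid solution with the same initial state whose cost rate is $\min_{s\le t}c(x(s))$.

*Proof:* In both cases consider the open set on which $c(x(t))$ exceeds the desired function. On a bounded component the desired function is affine and agrees with $c(x(t))$ at the endpoints. There we replace the control by its average over the component. This replaces the trajectory by a chord, which is non-negative. On an unbounded component in b) we use $(a^0,u^0)$. □

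Next we express a fluid solution in terms of independent jobs. Fix times $0=\tau_0<\tau_1<\dots$. We call $[\tau_{n-1},\tau_n)$ *window* $n$. Let $\Delta_n$ be its length, let $\bar a^n$ and $\bar u^n$ be the integrals of the controls over it, and put $x^n=x(\tau_n)$. In window $n$ the stochastic network will use the constant arrival vector $\bar a^n/\Delta_n\in\mathcal A$.

A job has *birth index* $b=n$ if it arrives in window $n$, and $b=0$ if it is present initially. Let $\kappa(s)$ be its class after it has received $s$ units of service in total. We take $\kappa$ right-continuous. After departure $\kappa(s)=\partial$, and $c_\partial=0$.

We define planned service levels $0=y_0\le y_1\le\dots$ for the job, with $y_n=0$ for $n<b$. For $n\ge\max(b,1)$, start at level $y_{n-1}$. In class $k$, toss a coin with success probability
$$\pi^n_k=\frac{\mu_k\bar u^n_k}{\mu_k\bar u_k^n+x_k^n}\qquad(0/0:=0).$$
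On success, move to the end of the current service and toss again in the next class. Stop at the first failure or at departure, and call the level reached $y_n$.

The birth index, route, service times and coins form the *itinerary* $\omega$ of the job. The initial jobs have independent itineraries. Those of the arriving jobs form an independent Poisson process.

**Lemma 3:**

For all $n\ge1$ and all $k$, with sums over the jobs with $b\le n$,
$$E\sum1\{\kappa(y_n)=k\}=x^n_k,\qquad E\sum\int_{y_{n-1}}^{y_n}1\{\kappa(s)=k\}\,ds=\bar u_k^n .$$

*Proof:* We use induction on $n$. The mean numbers $v_k$ of tosses in class $k$ for window $n$ solve
$$v_k=x_k^{n-1}+\bar a^n_k+\sum_lv_l\pi_l^np_{lk}.$$
The solution is unique because $P$ is transient. By the fluid equation it is $v_k=\mu_k\bar u_k^n+x_k^n$. So on average there are $x_k^n$ failures and $\mu_k\bar u_k^n$ successes. Each success is followed by a service of mean $1/\mu_k$. □

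## 4 Token networks

The plan of Lemma 3 respects the capacities only in expectation. To execute it, we let the jobs follow tokens in simulated processor sharing networks.

**A. One network**

Consider a population of marked jobs. It consists of finitely many initial jobs with independent marks of laws $\nu_1,\nu_2,\dots$, and of an independent Poisson process of marks with finite intensity $\nu_0$. Put $\nu=\sum_{i\ge0}\nu_i$. A mark $\omega$ determines a *task*, which is a right-continuous step function $j(\omega,\cdot):[0,\zeta(\omega))\to\{1,\dots,J\}$ with finitely many steps. Let $Z>0$ and $0<\delta<1$, and assume
$$\int\nu(d\omega)\int_0^{\zeta(\omega)}1\{j(\omega,s)=j\}\,ds\le(1-\delta)Z,\qquad j=1,\dots,J.\tag{1}$$

A *token* with mark $\omega$ moves around the circle $[-Z,\zeta(\omega))$. At positions $s<0$ it is *waiting* and has speed 1. At positions $s\ge0$ it is *active* at station $j=j(\omega,s)$ and has speed $1/n_j$, where $n_j$ is the number of tokens active at $j$. A passage through $[0,\zeta)$ is a *lap*.

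Define a finite measure $\Pi$ on token configurations as the product of the following factors:

- for each initial job $i$, the measure $\nu_i(d\omega)\,ds/Z$ for the mark and position of one token;
- the law of a Poisson process of tokens with intensity $\nu_0(d\omega)\,ds/Z$.

Put $\Phi=\prod_jn_j!$. The numbers of Poisson tokens at the stations are independent with means less than 1, so $\int\Phi\,d\Pi<\infty$. Let $Q$ be the probability measure proportional to $\Phi\,d\Pi$.

We start the network as follows. Independently of the population, draw a configuration from $Q$ and keep only its active tokens. These are *dummies*. An initial job whose token is a dummy is *skipped*. Every other job of the population gets a token with its own mark, at an independent uniform position in $[-Z,0)$. Since $\Phi$ depends only on the active tokens, the resulting configuration has law $Q$.

For a job which is not skipped, let $N(s)$ be the number of tokens at its token's station, itself included, when the token passes $s$ on its first lap. The next lemma is a version of the product form and arrival theorems (cf. Kelly (1979)). We prove it in the form we need.

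**Lemma 4:**

Suppose that (1) holds.

a) Initial job $i$ is skipped with probability at most $\int\zeta\,d\nu_i/(\delta Z)$. At any time, the mean number of active tokens is at most $\int\zeta\,d\nu/(\delta Z)$.

b) For measurable $G\ge0$ and $l\in\mathbb N_0$, with the sum over the jobs which are not skipped,
$$E\sum\int_0^{\zeta}G(\omega,s)1\{N(s)>l\}\,ds\le(1-\delta)^l\int\nu(d\omega)\int_0^\zeta G(\omega,s)\,ds .$$

*Proof:* We first show that $Q$ is stationary. Fix the marks. The positions form a torus, which finitely many hyperplanes cut into boxes. On each box, $\Phi$ and the speeds $v_i>0$ are constant. The product $\Phi v_i$ is the value of $\Phi$ computed without token $i$, so it does not depend on the position of token $i$.

Outside a null set of starting points, a trajectory crosses finitely many hyperplanes up to time $t$, one at a time. There the time-$t$ map is injective and locally affine. A crossing by token $i$, which changes the speeds from $v^-$ to $v^+$, contributes the linear map $z\mapsto z+(v^+-v^-)z_i/v_i^-$. Its determinant is $v_i^+/v_i^-=\Phi^-/\Phi^+$. Hence the Jacobian is $\Phi(\text{start})/\Phi(\text{end})$, and the measure with density $\Phi$ on the torus is preserved. $Q$ is a mixture of such measures.

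Next, for every $F\ge0$, with $j=j(\omega,s)$,
$$E_Q\sum_{\text{active}}\frac{F(\omega,s,n_j-1)}{n_j}\le\frac1Z\int\nu(d\omega)\int_0^\zeta E_QF(\omega,s,n_j)\,ds.\tag{2}$$
Indeed, division by $n_j$ removes the token from $\Phi$. For an initial job $i$, the waiting positions have mass one in its factor of $\Pi$. Its term on the left therefore equals
$$\frac1Z\int\nu_i(d\omega)\int_0^\zeta E_Q[F(\omega,s,n_j);\ i\text{ is waiting}]\,ds .$$
For the Poisson tokens, the Mecke formula gives the right-hand side of (2) with $\nu_0$ in place of $\nu$. Summing proves (2).

Let $F$ indicate that the token is at a given station $j$ and that the third argument is at least $l$. Then (1) and (2) give $Q(n_j\ge l+1)\le(1-\delta)Q(n_j\ge l)$. Thus
$$Q(n_j\ge l)\le(1-\delta)^l,\qquad E_Q[n_j+1]\le1/\delta .$$
Taking $F(\omega,s,l)=l+1$, for one token or for all tokens, gives a).

For b), give each lap the score $\int G(\omega,s)1\{n_j>l\}\,ds$. Let $\beta$ be the right-hand side in b). By (2), score accrues at mean rate at most $\beta/Z$. Let $\beta_\theta$ be the mean total score of the laps which begin in $(0,Z]$ and last at most $\theta$. By stationarity, $k\beta_\theta\le(kZ+\theta)\beta/Z$ for all $k\in\mathbb N$. Let $k\to\infty$ and then $\theta\to\infty$. All laps counted in b) begin in $(0,Z]$, so b) follows. □

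**B. Consecutive networks**

We return to the windows and itineraries of section 3. A *block* is a finite run of consecutive windows together with a *cap* $L\in(0,\infty]$. For a window $n$ of the block put $z_n=\min(y_n,L)$. The task of an itinerary in window $n$ is the part of its route between the following service levels:
$$[0,z_n)\ \text{ in the first window of the block},\qquad[z_{n-1},z_n)\ \text{ in the other windows}.$$
From now on, the position of an active token is measured as a service level.

Each window $n$ has its own token network, whose population consists of the jobs with $b\le n$. The network starts at time $\tau_{n-1}$. During the window its clock runs at a constant rate $v\le1$, and $Z=v\Delta_n$. It may be continued afterwards at a deterministic rate. The first lap of a job's token then begins at a *release time* $\xi_n$ which is uniform on the window. For a job with $b=n$ we let $\xi_n$ be its arrival time. All other release times, and the dummies, are drawn afresh. We draw $\xi_n$ for skipped jobs too.

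A job *takes ride* $n$ if both of the following hold:

- it is not skipped in window $n$;
- in every earlier window of the same block in which it belonged to the population, it took the ride and completed it within that window.

The ride is the first lap of its token.

A job which has dropped out still needs tokens for the rest of the block, but its true itinerary is unknown to the controller. We therefore use marks $\omega^n$, defined as follows. In the first window of a block, $\omega^n=\omega$. To pass from window $n$ to window $n+1$ within a block, we modify two kinds of marks.

- For a skipped job, keep $\omega^n$ up to the start of its task.
- For a job whose first lap is unfinished at $\tau_n$, keep $\omega^n$ up to the position of the token.

In both cases the remainder is simulated from its conditional law. All other marks stay the same. Network $n$ itself always keeps the marks $\omega^n$.

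Let $Y(t)$ be the highest level which the tokens of a job have reached by time $t$ on rides that it has taken, with $Y(t)=0$ if there are none. Our policy serves each job so that its attained service is $Y(t)$.

**Lemma 5:**

a) The family of marks $\omega^n$ has the same law as the family of true itineraries. It is independent of the dummies and release times of window $n$. If a job takes ride $n$, then $\omega^n=\omega$ for this job.

b) If the clock rates of all networks sum to at most one at all times, the construction defines a policy.

*Proof:* a) We use induction within a block. Reveal all marks up to the starts of their tasks, and run network $n$ until $\tau_n$. The network explores each mark in its natural order. How far it explores depends only on what has been revealed and on independent randomness. Given the revealed parts, the remainders are therefore independent and have their original conditional laws. The set of marks to be modified is determined by the same information, so resampling these remainders preserves the joint law. The new marks do not involve the dummies or release times of window $n+1$. Finally, a mark is modified only after the job has dropped out.

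b) A ride begins at level 0 or at the end of a completed ride, so $Y$ is continuous. It increases only at the speed of one of the job's tokens which is at level $Y(t)$, and this token is at the same station as the job. Each network uses at most its clock rate at each station, so the capacities are respected. A token carrying a true itinerary never gets beyond $Y(t)$, and all other continuations are simulated. Waiting tokens do not affect other tokens, so arrival times need not be known in advance. Hence the policy is non-anticipating. □

For a non-negative quantity $W$ attached to each job, we write $E_\omega W$ for its conditional mean given the job's own itinerary. It is defined by
$$E\sum_{\text{jobs}}G(\omega)W=E\sum_{\text{jobs}}G(\omega)E_\omega W\quad\text{for all }G\ge0 .$$
The corresponding probabilities and norms are $P_\omega$ and $\|\cdot\|_p$. Under $P_\omega$, each release time is uniform on its window.

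Let $N_n(s)$ be the variable $N(s)$ of ride $n$, and put $N_n(s)=0$ if the ride is not taken. If (1) holds in window $n$, Lemmas 4 and 5 give $P_\omega(N_n(s)>l)\le(1-\delta)^l$. A geometric variable with mean $1/\delta$ has fourth moment at most $24/\delta^4$. Hence, for almost all $\omega$ and almost all $s$ in the task,
$$\|N_n(s)\|_4\le3/\delta.\tag{3}$$

## 5 An upper bound for arbitrary load

For a finite horizon, one block already gives a dimension-free estimate. Let $|\cdot|$ denote the sum of the components, and put
$$c_{\max}=\max_kc_k,\qquad d=\max_k|e_kA^{-1}|,\qquad N=|x|+T\max_{a\in\mathcal A}|a| .$$

**Theorem 6:**

Let $w=1_{[0,T]}$ with $0<T<\infty$. For every network of section 2 and every initial state,
$$V^F(x)\le V(x)\le V^F(x)+5c_{\max}N\,T^{2/3}d^{1/3}.$$

*Proof:* Put $\theta=(d/T)^{1/3}$. Since $V\le c_{\max}NT$, we may assume $\theta<1/5$. By Lemma 2 a), it suffices to compare $V$ with a fluid solution whose cost rate is convex on $[0,T]$.

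Divide $[0,T]$ into $\lceil1/\theta\rceil$ windows of equal length $\Delta$, so that $\frac56\theta T\le\Delta\le\theta T$. Discard each job independently with probability $\delta=2\theta$, which means that all its tasks are empty. This coin is added to the itinerary. Use one block with $L=\infty$ and $v=1$, and stop each network at the end of its window. By Lemma 3, condition (1) holds with $Z=\Delta$. The mean total length of all tasks in all windows is at most $Nd$.

We split the cost into four parts.

- Discarded jobs cost at most $\delta c_{\max}NT$.
- A job drops out only if it is skipped or its token is active at the end of a window. By Lemma 4 a), the mean number of such jobs is at most $2Nd/(\delta\Delta)$. Each costs at most $c_{\max}T$.
- By Lemma 4 a), the time spent on rides costs at most $c_{\max}Nd/\delta$.
- At all other times in window $n$, a job which is present is in class $\kappa(y_{n-1})$ before $\xi_n$ and in class $\kappa(y_n)$ after $\xi_n$. By Lemma 3 this costs at most $\sum_n\frac\Delta2\big(c(x^{n-1})+c(x^n)\big)$.

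The fluid cost rate is convex with values in $[0,c_{\max}N]$, so its variation is at most $2c_{\max}N$. The last sum therefore exceeds the fluid cost by at most $\Delta c_{\max}N$. Altogether the excess is at most
$$c_{\max}NT\Big(\delta+\frac{2d}{\delta\Delta}+\frac d{\delta T}+\frac\Delta T\Big)\le c_{\max}NT\,(2+1.2+0.1+1)\,\theta .\qquad\square$$

## 6 An upper bound under the traffic condition

Theorem 6 charges every error at the largest cost rate for the whole horizon. A relative bound has to handle cost rates and time scales of very different sizes, so no job may be given up. The following is our main result.

**Theorem 7:**

Suppose that $\rho<1$. For every network of section 2, every non-increasing weight $w$ with values in $[0,1]$, every initial state and every $0<\varepsilon\le1$,
$$V^F(x)\le V(x)\le(1+\varepsilon)V^F(x)+\exp\Big(\frac{1250}{\varepsilon(1-\rho)}\Big)V^0(x).$$

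We use blocks of geometrically growing length. The first window of a block replays each itinerary from level 0, and so picks up the jobs which dropped out earlier. Small caps make dropping out very unlikely. No network is ever stopped, so every ride is eventually completed.

*Proof:* We may assume that the right-hand side is finite. Put
$$\eta=\frac\varepsilon6,\qquad\Lambda=\frac6{1-\rho},\qquad M=\Big\lceil\frac\Lambda{\eta^2}\Big\rceil,\qquad R=(1+\eta)^M,$$
$$\delta=\frac{\eta(1-\rho)}4,\qquad\gamma=\frac\delta{2(M+1)}.$$
With $h=\Lambda/\eta\ge36$ we have $2^h\le R\le e^{h+1}$, $1/\eta\le h/6$, $1/\delta=2h/3$ and $M+1\le h^2/6+2$. Consequently
$$\max\Big\{h,\ 3(M+1),\ \frac4{\delta\eta}\Big\}\le R,\qquad\frac{12}{\gamma\delta}\le R^2,\qquad R\le\exp\Big(\frac{37}{\varepsilon(1-\rho)}\Big).\tag{4}$$

*Step 1: The windows.* By Lemma 2 b), it suffices to compare $V$ with a fluid solution $\hat x$ of finite cost whose cost rate is non-increasing. Fix $\vartheta>0$ and put
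$$f(r)=w\big((r-\vartheta)^+\big)\,c\big(\hat x((r-\vartheta)^+)\big),\qquad I_f=\int_0^\infty f(r)\,dr .$$
The function $f$ is non-increasing, and $I_f$ exceeds the cost of $\hat x$ by at most $\vartheta c(x)$.

The points $\phi_l=\vartheta R^{-1}(1+\eta)^l$, $l\ge0$, satisfy $\sum_l\eta\phi_lf(\phi_l)\le(1+\eta)I_f$. Split this sum according to $l$ modulo $M$. There is then an $r_0\in\{\phi_0,\dots,\phi_{M-1}\}$ such that the points $r_m=r_0R^m$ satisfy
$$\sum_{m\ge0}\Lambda r_mf(r_m)\le\frac{\Lambda}{\eta M}(1+\eta)I_f\le\eta(1+\eta)I_f .$$

We define blocks $m=0,1,\dots$ and a continuous time change $\phi$ with $\phi(0)=r_0$. Block $m$ has $M+1$ windows. The first has length $\Lambda r_m$, and $\phi$ equals $r_m$ on it. In each of the other $M$ windows, $\phi$ grows with slope $1/(1+\eta)$ until it has been multiplied by $1+\eta$.

Every window of block $m$ has length at least $\eta r_m$, and the block has length at least $r_{m+1}$. If $t_m$ is the starting time of block $m$, then $t_0=0$ and
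$$r_m\le t_m\le\frac{\Lambda r_m}{R-1}+2r_m\le3r_m,\qquad m\ge1 .$$
Moreover $\Delta_{n+1}\le h\Delta_n\le R\Delta_n$ for all $n\ge1$.

We apply Lemma 3 to $x(t)=\hat x((\phi(t)-\vartheta)^+)$. This is a fluid solution starting in $x$. Its control is a convex combination of the control of $\hat x$ and $(a^0,u^0)$, with weight at least $1-\phi'(t)$ on the latter. Put $w_n=w(\tau_{n-1})$. Since $t\ge\phi(t)-\vartheta$, we have $w(t)c(x(t))\le f(\phi(t))$. Summing over the two kinds of windows gives
$$\Sigma:=\sum_{n\ge1}\Delta_nw_nc(x^{n-1})\le(1+\eta)^2I_f+\eta(1+\eta)I_f .\tag{5}$$

For an itinerary, define $g(s)=w_nc_{\kappa(s)}$ if $y_{n-1}\le s<y_n$, and $g(s)=0$ if there is no such $n$. By Lemma 3,
$$S:=E\sum_{\text{jobs}}\int_0^\infty g(s)\,ds=\sum_nw_nc(\bar u^n),\qquad\text{where }\ \bar u^n=(x^{n-1}-x^n+\bar a^n)A^{-1}.$$
Summation by parts bounds the contribution of the differences $x^{n-1}-x^n$ by $c(xA^{-1})$. Also $\sum_nw_n\Delta_n\le\Delta_1+R\int_0^\infty w$, and $\Delta_1\le\Lambda\vartheta$. Thus
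$$S\le RV^0(x)+\Lambda\vartheta\max_{a\in\mathcal A}c(aA^{-1}).\tag{6}$$

*Step 2: The policy.* Block $m$ gets the cap $L_m=\lambda R^{-28}r_m$, where $\lambda\in[1,2]$ is chosen in Step 5. The levels $z_n$ are then non-decreasing in $n$.

The network of a window of block $m$ runs at rate $1-\delta$ during its window. Afterwards it runs at rate $\gamma2^{m-m'}$ at times in block $m'\ge m$. The rates sum to at most $1-\delta+2(M+1)\gamma=1$, so Lemma 5 b) applies.

We check (1) with $Z=(1-\delta)\Delta_n$. In the first window of block $m$, the mean work at a station is at most
$$t_m+\rho\Delta_n\le\tfrac12(1+\rho)\Delta_n .$$
In the other windows it is at most $\Delta_n(1+\eta\rho)/(1+\eta)$. Both bounds are at most $(1-2\delta)\Delta_n\le(1-\delta)Z$, as required.

Only initial jobs can be skipped. By Lemma 4 a) and (4), the probability of being skipped in a given window of block $m$ is at most
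$$\frac{L_m}{\delta(1-\delta)\eta r_m}\le R^{-26}.\tag{7}$$
This event depends only on the dummies of that window.

*Step 3: The duration of a ride.* Let window $n$ belong to block $m$. On the clock of its network, ride $n$ lasts $\Gamma=\int N_n(s)\,ds$, where the integral is over the task. By (3), $\|\Gamma\|_4\le3L_m/\delta$.

If the ride is still in progress in a block $m'\ge m+2$, it was in progress throughout block $m'-1$. In that case
$$\Gamma\ge\gamma2^{m-m'+1}r_{m'}\ge\gamma2^{m'-m}r_m .$$
Hence the reciprocal of the clock rate is at most $\frac2\gamma\big(1+\frac\Gamma{\gamma r_m}\big)$ during the whole ride.

Let $\sigma_n(s)$ be the real time per unit of service which the token needs at level $s$, and let $D_n=\int\sigma_n(s)\,ds$ be the real duration of the ride. Both are zero if the ride is not taken. Hölder's inequality, (3) and (4) give
$$\|\sigma_n(s)\|_2\le\frac6{\gamma\delta}\Big(1+\frac{3L_m}{\gamma\delta r_m}\Big)\le R^2,\qquad\|D_n\|_2\le2R^{-26}r_m.\tag{8}$$

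Consider a job born before the end of block $m$. Let $m'>m$ be the first later block in whose first window the job is not skipped. It takes that ride, and we let $B_m$ be the time at which the ride is completed. Then $B_m$ is at most $t_{m'+1}$ plus the duration of the ride. The first network of a block is independent of the dummies of all earlier windows. Splitting according to $m'=m+i$, we obtain from (7) and (8)
$$\|B_m\|_2\le\sum_{i\ge1}R^{-13(i-1)}\cdot4r_{m+i+1}\le8r_{m+2}.\tag{9}$$

*Step 4: The cost of riding.* Say that a job is *riding* at time $t$ if $Y(t)$ is the position of its token on an unfinished ride. Otherwise it is *resting*. Let $m(n)$ be the block of window $n$. The cost which a job incurs while riding is at most
$$\sum_n\int_{\text{task }n}g(s)\,\sigma_n(s)\,1\{Y(t_{m(n)})\le s\}\,ds .$$

Fix $\omega$ and $s$. Each block has at most one task containing $s$. Let $m_0$ be the first block which has one; if there is none, $s$ contributes nothing. The first task of every later block contains $s$, so $Y(B_{m_0})>s$. For $m>m_0$, (9) gives
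$$P_\omega(Y(t_m)\le s)^{1/2}\le P_\omega(B_{m_0}>t_m)^{1/2}\le8R^{m_0+2-m}.$$
By the Cauchy–Schwarz inequality and (8), the mean riding cost of all jobs is at most
$$R^2\Big(3+\sum_{i\ge1}8R^{-i}\Big)S\le4R^2S.\tag{10}$$

*Step 5: The cost of resting.* Give each initial job an empty ride 0, completed at time $\xi_0=0$. Put $z_0=0$, $\Delta_0=0$, $w_0=1$ and $m(0)=0$.

A resting job is at level $z_n$, where $n$ is the largest index of a ride it has completed. It can rest with this index only between $\xi_n$ and the first time $H_n$ at which it completes a ride of larger index. Note that $H_n\ge\xi_{n+1}$.

Let $m=m(n)$ and suppose that ride $n$ is taken. If it is completed by $\tau_n$ and the job is not skipped in window $n+1$, then ride $n+1$ is taken and $H_n\le\xi_{n+1}+D_{n+1}$. In the remaining case we use $H_n\le B_m$.

A ride $n\ge1$ can be late only if $\xi_n\ge\tau_n-R^{-14}r_m$ or $D_n\ge R^{-14}r_m$. By (7) and (8), the remaining case therefore has $P_\omega$-probability at most
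$$R^{-13}+2R^{-12}+R^{-26}\le4R^{-12}.$$
With (8), (9) and the Cauchy–Schwarz inequality we get
$$E_\omega[H_n-\xi_{n+1};\ \text{ride }n\text{ is taken}]\le2R^{-25}r_m+16R^{-4}r_m\le\eta^2r_m\le\eta\Delta_{n+1}.$$
Since the release times are uniform on their windows,
$$E_\omega\Big[\int_{\xi_n}^{H_n}w(t)\,dt;\ \text{ride }n\text{ is taken}\Big]\le\psi_n:=\tfrac12\Delta_nw_n+\big(\tfrac12+\eta\big)\Delta_{n+1}w_{n+1}.$$

The cost rate of the resting job satisfies
$$c_{\kappa(z_n)}\le c_{\kappa(y_n)}+c_{\kappa(L_m)}1\{L_m<y_n\}.$$
By Lemma 3 and $c(x^n)\le c(x^{n-1})$, the first term contributes in total at most
$$\sum_{n\ge0}\psi_nc(x^n)\le(1+\eta)\Sigma.\tag{11}$$

The second term vanishes for $n=0$. For $n\ge1$ we have $\psi_n\le t_{m+2}w_n\le3R^2r_mw_n$. If $L_m<y_n$, then $w_nc_{\kappa(L_m)}\le g(L_m)$. Each block has $M+1\le R/3$ windows. So the second term contributes at most
$$R^3\,E\sum_{\text{jobs}}\sum_mr_m\,g(\lambda R^{-28}r_m).$$
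The law of the itineraries does not depend on $\lambda$, and the intervals $[R^{-28}r_m,2R^{-28}r_m]$ are disjoint. The average of this expression over $\lambda\in[1,2]$ is therefore at most $R^{31}S$. We fix a $\lambda$ for which it is at most $R^{31}S$.

*Step 6: Conclusion.* Adding (10), (11) and the last bound gives
$$V(x)\le(1+\eta)\Sigma+R^{32}S .$$
Insert (5) and (6), let $\vartheta\to0$ and take the infimum over $\hat x$. This yields
$$V(x)\le(1+\eta)^2(1+2\eta)V^F(x)+R^{33}V^0(x).$$
For $\eta\le1/6$ the first factor is at most $1+6\eta=1+\varepsilon$. By (4), $R^{33}\le\exp\big(1221/(\varepsilon(1-\rho))\big)$. □

**Corollary 8:**

Suppose there are no arrivals, $w\equiv1$ and all $c_k>0$. With an absolute constant $C$,
$$\max\{V^F(x),V^0(x)\}\le V(x)\le C\max\{V^F(x),V^0(x)\}.$$

*Proof:* The upper bound is Theorem 7 with $\rho=0$ and $\varepsilon=1$. A policy with finite cost has $EX(t)\to0$, so $\int_0^\infty Eu(t)\,dt=xA^{-1}$ by Theorem 1. Since $u_k(t)\le X_k(t)$, its cost is at least $c(xA^{-1})=V^0(x)$. □

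**Remark:**

Some dependence on $\rho$ is needed in Theorem 7. For an M/M/1 queue which starts empty, $V^F=0$, while $V/V^0\to1/(1-\rho)$ as the horizon grows.

## 7 Sharpness of the upper bound

We now show that the exponential factor in Theorem 7 cannot be avoided. In the example, a short and cheap initial delay makes one job type miss the period in which a station is free. It then either stays behind on every later time scale, or catches up at the expense of other jobs.

**Theorem 9:**

For every $M\in\mathbb N$ there is a network without arrivals, with deterministic routes and with cost rates that are constant along each route, and there is an initial state $x$, such that for $w\equiv1$
$$V^F(x)=\frac{M+4}2,\qquad0<V^0(x)\le17\cdot2^{-M},\qquad V(x)\ge V^F(x)+\frac1{34}.$$
Consequently, if $0<\varepsilon\le1/170$ and $V\le(1+\varepsilon)V^F+C_\varepsilon V^0$ holds in all such networks, then $C_\varepsilon\ge2^{1/(34\varepsilon)-16}$.

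*Proof:* In this proof put $t_0=0$, and $t_m=2^m$ and $\Delta_m=t_m-t_{m-1}$ for $m\ge1$. There are main stations $0,\dots,M$ and a line of $16N$ delay stations, where $N$ is large. Initially there are $N$ jobs of each of the following types, all at the start of their routes.

- Type $m$, for $1\le m\le M+3$, visits stations $0,1,\dots,\min(m-1,M)$. Its mean service time is $\Delta_m/N$ at each of them. Its cost rate is $\frac{\Delta_m}N\sum_{l=m}^{M+3}4^{-l}$.
- Type $*$ passes through the delay line, with mean service time $1/N$ at each station. It then visits stations $l=1,\dots,M$, with mean service time $t_l/N$ at station $l$. Its cost rate is $2^{-M}/N$.

As $N\to\infty$, $V^0(x)\to16\cdot2^{-M}$. Fix $N$ so that $V^0(x)\le17\cdot2^{-M}$.

Consider any fluid solution. Let $q_m(t)$ be the fraction of type $m$ which is still present, and put $W_l=\sum_{m\le l}\Delta_mq_m$. The capacity of station 0 implies
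$$E_l(t):=W_l(t)-(t_l-t)^+\ge0 .$$
The numbered types together cost
$$\sum_{l=1}^{M+3}4^{-l}\int_0^\infty W_l\,dt=\frac{M+3}2+\mathcal E,\qquad\mathcal E:=\sum_{l=1}^{M+3}4^{-l}\int_0^\infty E_l\,dt .\tag{12}$$
Let $F_l(t)$ be the fraction of type $*$ which has passed station $l$. Since $F_M(t)\le t/t_M$, this type costs at least $1/2$.

Both lower bounds can be attained together. Send type $m$ through its whole route at a constant rate during $[t_{m-1},t_m]$. Send type $*$ through the delay line at a constant rate during $[0,2]$, and let $F_l(t)=\min(1,t/t_l)$. Station $l\ge1$ then serves type $*$ before $t_l$ and the numbered types after $t_l$. Hence $V^F(x)=(M+4)/2$.

Now take any policy and its fluid solution from Theorem 1. At most $N$ delay stations are busy at any time. The mean number of services completed in the delay line by time $t_2=4$ is therefore at most $4N^2$. A job needs $16N$ of them to leave the line, so
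$$F_1(t_2)\le1/4 .\tag{13}$$

For $1\le l\le M$ put $g_l=F_l(t_{l+2})-F_l(t_{l+1})$. Station $l$ spends time $t_lg_l$ on type $*$ during $[t_{l+1},t_{l+2}]$. Let $t'\in[t_l,t_{l+1}]$ and $t\in[t_{l+2},t_{l+3}]$.

By time $t'$, station 0 has spent at least $t_l-E_l(t')$ on the types $m\le l$. So it has spent at most $t'-t_l+E_l(t')$ on the types $m>l$. The same bound holds for station $l$, which these types visit later and with the same mean service times. By time $t$, station $l$ has therefore spent at most $t-t_l+E_l(t')-t_lg_l$ on them. The types $l+1,l+2,l+3$ need $t_{l+3}-t_l$ units of time at station $l$. It follows that
$$E_{l+3}(t)+E_l(t')\ge2^lg_l .$$
Averaging over $t'$ and $t$ gives
$$g_l\le4^{-l}\int_0^\infty E_l\,dt+16\cdot4^{-(l+3)}\int_0^\infty E_{l+3}\,dt,$$
and so $\sum_lg_l\le17\mathcal E$.

For $l<M$ we have $F_{l+1}(t_{l+2})\le F_l(t_{l+2})=F_l(t_{l+1})+g_l$. With (13) this yields $F_M(t_{M+1})\le\frac14+17\mathcal E$. Type $*$ therefore costs at least
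$$2^{-M}t_{M+1}\big(1-F_M(t_{M+1})\big)\ge\tfrac32-34\mathcal E .$$
By (12), the cost of the policy is at least
$$\frac{M+3}2+\mathcal E+\max\Big\{\frac12,\ \frac32-34\mathcal E\Big\}\ge\frac{M+4}2+\frac1{34}.$$

For the last assertion take $M=\lfloor1/(34\varepsilon)\rfloor-4$. Then $\varepsilon V^F(x)\le1/68$, so $C_\varepsilon\ge2^M/(68\cdot17)\ge2^{1/(34\varepsilon)-16}$. □

**Corollary 10:**

Fix $0\le\rho_0<1$. Let $\Psi(r)$ be the supremum of $V(x)/V^F(x)-1$ over all networks of section 2 with $\rho\le\rho_0$, and over all cost rates, weights and states with $0<rV^0(x)\le V^F(x)<\infty$. For $\ln r\ge2500/(1-\rho_0)$,
$$\frac1{17(\log_2r+8)}\le\Psi(r)\le\frac{2500}{(1-\rho_0)\ln r}+\frac1{\sqrt r}.$$

*Proof:* The upper bound is Theorem 7 with $\varepsilon=2500/((1-\rho_0)\ln r)$. For the lower bound, use Theorem 9 with $M=\lceil\log_2r\rceil+3$. That network has $\rho=0$ and $V^F/V^0\ge2^{M-3}\ge r$. Its relative error is at least $1/(17(M+4))$. □
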